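\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ob}{\mathit{ob}}
\newcommand{\Phih}{\Phi_{\mathsf h}}
\newcommand{\Phio}{\Phi_{\mathsf o}}
\newcommand{\We}{\mathrm{w}}
\renewcommand{\Pr}{\mathrm{Pr}}
\renewcommand{\phi}{\varphi}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\riff}{\Leftrightarrow}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ax}[1]{\textbf{#1}}
\newcommand{\AX}{\mathbf{AX}}
\newcommand{\Int}{\mathrm{Int}}

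\title{Reasoning about Evidence without\\ a Complete List of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pucella axiomatized their logic of evidence on the assumption that the hypotheses and the observations form \emph{closed} lists, that is, finite and exhaustive ones. We give a sound and complete axiomatization over countable evidence spaces when either list, or both, may be \emph{open}. If both are open, the evidence axioms are quantifier-free and do not depend on the lists. For the dynamic logic, given at least ten named hypotheses and nine named observations, we determine exactly which lengths of observation sequences can be weighed in a recursively axiomatizable language. With both lists open, any two lengths can be allowed, and no three can. We also show that satisfiability for the linear fragment of the original logic is $\exists\R$-complete, which answers a question of Halpern and Pucella.
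\end{abstract}

\section{Introduction}

Alice takes a coin from her pocket and tosses it, and Bob sees heads. Bob has thought of two explanations: the coin is fair, or it is double-headed. Their likelihoods are $1/2$ and $1$, so after normalizing he assigns them weights of evidence $1/3$ and $2/3$. But Alice may own coins that Bob has not thought of. If she also has one that lands heads with probability $3/4$, the two weights are $2/9$ and $4/9$. Suppose Bob is told some of the weights, but not how many hypotheses there are, or what else he might have observed. Which inferences can he still make?

Halpern and Pucella (2006; HP from now on) introduced a logic for relating weights of evidence to prior and posterior probabilities, building on Fagin, Halpern and Megiddo (1990). Their main result, Theorem~4.1, is a sound and complete axiomatization, and their Theorem~7.1 treats sequences of observations. Both theorems assume that the language names every hypothesis and every observation, and that there are finitely many of each. As HP point out, the axioms depend on these two lists. In Bob's situation the axiom for updating is unsound, and so is the axiom that characterizes weight functions.

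Later work has improved the axiomatization in other respects. Doder et al.\ (2010) and Ognjanovi\'c et al.\ (2012) obtain strong completeness for a propositional temporal language by using infinitary rules, and Dautovi\'c, Doder and Ognjanovi\'c (2021) axiomatize other measures of confirmation. To our knowledge, all existing axiomatizations of HP's weights keep the finite exhaustive lists. In the philosophy of science, the usual response to an incomplete list is to add a \emph{catch-all} hypothesis (Shimony, 1970; Wenmackers \& Romeijn, 2016). We borrow this idea, but it cannot be used as it stands. One catch-all is too few even for a single observation, and for pairs of observations no fixed number is enough.

In this paper we remove the assumption from HP's main theorem. Call a list \emph{closed} if it is finite and exhaustive, and \emph{open} if it may leave possibilities out. An infinite exhaustive list turns out to have the same logic as an open one. We give a sound and complete finitary axiomatization for each of the four combinations of open and closed lists, over the countable spaces in which weights are defined (Theorem~\ref{t:static}). HP's theorem is the case of two closed lists. When both lists are open, one set of quantifier-free evidence axioms serves for all vocabularies.

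For sequences of observations, we determine how far the assumption can be removed. Let $\Lambda$ be the set of lengths of the sequences whose weights the language can mention. Beliefs may still be followed through any number of updates. We give a sound and complete axiomatization in the following cases (Theorem~\ref{t:dynamic}).
\begin{center}
\begin{tabular}{l|cc}
 & observations closed & observations open\\ \hline
hypotheses closed & every decidable $\Lambda$ (HP's setting) & every decidable $\Lambda$\\
hypotheses open & $\Lambda=\{1\}$ & $|\Lambda|\le 2$
\end{tabular}
\end{center}
In every other case, given ten named hypotheses and nine named observations, the valid formulas are not recursively enumerable (Theorem~\ref{t:negative}).

The threshold arises because unnamed hypotheses affect weights through sums of powers of their likelihoods. It is known that three power sums can define the integers. Blekherman, Raymond and Wei (2022) and Acevedo, Blekherman, Debus and Riener (2023), following Hatami and Norin (2011), use this to prove undecidability results, and our negative results adapt their idea. Our main technical contribution is on the positive side: the power sums of \emph{two} degrees, over any number of nonnegative vectors of a given dimension, can be described exactly by a bounded number of real parameters.

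Section~\ref{s:weights} states this result, and Section~\ref{s:logic} defines the logic. Section~\ref{s:axioms} gives the axiomatization. Section~\ref{s:decision} settles the complexity of the linear fragment, which HP left open. Section~\ref{s:dynamic} treats dynamic systems. All proofs are in the appendix.

\section{Weights of Evidence in Countable Spaces}\label{s:weights}

We use HP's notion of weight, which goes back to Shafer (1982), without requiring finiteness. An \emph{evidence space} $\cE$ consists of nonempty countable (possibly finite) sets $\cH$ of hypotheses and $\cO$ of observations, and a probability measure $\mu_h$ on $\cO$ for each $h\in\cH$. We require $0<\sum_h\mu_h(\ob)<\infty$ for every $\ob$, so that likelihoods can be normalized. Summing over $\ob$ shows that $\cH$ is finite whenever $\cO$ is.

For a sequence $\sigma=\langle\ob^1,\dots,\ob^k\rangle$, let $\mu_h(\sigma)=\mu_h(\ob^1)\cdots\mu_h(\ob^k)$ and
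\[ w_\cE(\sigma,h)=\frac{\mu_h(\sigma)}{\sum_{g\in\cH}\mu_g(\sigma)}. \]
We take this to be $0$ if the denominator vanishes. We identify $\ob$ with $\langle\ob\rangle$, and write $\ob^{[k]}$ for $k$ repetitions of $\ob$. A prior $\mu$ on $\cH$ is updated by $\sigma$ to the posterior
\begin{equation}\label{e:update}
 h\mapsto\frac{\mu(h)\mu_h(\sigma)}{\sum_{g\in\cH}\mu(g)\mu_g(\sigma)}.
\end{equation}
We say that $\sigma$ is \emph{possible} under $\mu$ if this denominator is positive. Neither weights nor posteriors change when the vector $(\mu_h(\ob))_h$ is multiplied by a positive constant. In particular, both can be computed with $w_\cE(\ob,h)$ in place of $\mu_h(\ob)$.

HP show that a complete table of weights satisfies a global constraint, their property \ax{WF2}. The constraint disappears once some observations are left out of the table.

\begin{proposition}\label{p:extend}
Let $\cH$ be countable, let $B$ be finite and nonempty, and let $f(\ob,\cdot)$ be a probability measure on $\cH$ for each $\ob\in B$. For every countably infinite $\cO\supseteq B$, there is an evidence space on $\cH$ and $\cO$ whose weight function extends $f$. If $\cH$ is finite, this also holds for every finite $\cO\supsetneq B$.
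\end{proposition}

Leaving out hypotheses is harder, because they all contribute to the denominators.

\begin{example}\label{x:many}
Suppose that $w_\cE(\ob,h)=1/2$ and $w_\cE(\ob^{[2]},h)=N/(N+1)$ for a positive integer $N$. With $r_g=\mu_g(\ob)/\mu_h(\ob)$, this says that $\sum_{g\ne h}r_g=1$ and $\sum_{g\ne h}r_g^2=1/N$. These equations have a solution, but by the Cauchy--Schwarz inequality every solution uses at least $N$ hypotheses besides $h$.
\end{example}

So the number of hypotheses cannot be bounded in terms of the weights being discussed. We can nevertheless replace them by boundedly many \emph{crowds}, where a crowd is a set of hypotheses with proportional likelihood vectors. For $u\in\R^n$, let $u^{(l)}$ be the vector of all monomials of degree $l$ in the coordinates of $u$.

\begin{theorem}\label{t:crowds}
Let $1\le j<k$, and let $D$ be the number of monomials in $n$ variables that have degree $j$ or $k$. A pair of vectors has the form $\sum_i(u_i^{(j)},u_i^{(k)})$ for a finite family of vectors $u_i\in\R^n_{\ge0}$ if and only if it has the form
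\[ \sum_{c=1}^{3D}\bigl(v_c^{(j)},\ \theta_c v_c^{(k)}\bigr)
 \quad\text{with } v_c\in\R^n_{\ge0}\text{ and }0<\theta_c\le1. \]
\end{theorem}

In particular, the set of these pairs is semialgebraic. The theorem describes the set itself and not just its closure. This matters because the logic has both strict and nonstrict inequalities. For the three degrees $1,2,3$, the corresponding set fails to be semialgebraic already when $n=1$ (Acevedo et al., 2023).

\section{Reasoning with Open Lists}\label{s:logic}

A \emph{vocabulary} $V$ consists of nonempty decidable sets $\Phih$ and $\Phio$ of names for hypotheses and observations, each marked \emph{open} or \emph{closed}. A closed list must be finite, and if $\Phio$ is closed then $\Phih$ must be finite too. An evidence space is \emph{over} $V$ if $\cH\supseteq\Phih$ and $\cO\supseteq\Phio$, with equality for each closed list.

The language $\cL(V)$ is that of HP. A \emph{hypothesis formula} $\rho$ is a Boolean combination of members of $\Phih$. The \emph{basic terms} are $\Pr^0(\rho)$, $\Pr(\rho)$ and $\We(\ob,h)$. Formulas are built from the names and from inequalities $p\ge c$ by Boolean connectives and quantifiers over the reals. Here $c$ is an integer and $p$ is an integer polynomial in basic terms and real variables. We use the usual abbreviations, and we clear denominators without comment.

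An \emph{evidential world} over $V$ is a tuple $(h,\ob,\mu,\cE)$, where $\cE$ is over $V$, $h\in\cH$, $\mu$ is a prior on $\cH$, and $\ob\in\cO$ is possible under $\mu$.\footnote{HP do not state the last condition, but their posterior is undefined without it.} A name is true if it is $h$ or $\ob$. A hypothesis formula denotes a subset of $\cH$, with negation read as complement in $\cH$. The terms $\Pr^0$, $\Pr$ and $\We$ denote the prior, the posterior (\ref{e:update}) after $\ob$, and $w_\cE$. A formula is \emph{valid} over $V$ if it holds in all these worlds under all valuations of the variables.

A \emph{window} is a pair of finite nonempty sets $A\subseteq\Phih$ and $B\subseteq\Phio$ such that $A=\Phih$ unless both lists are open, and $B=\Phio$ if $\Phio$ is closed. The names in any formula lie in some window.

\begin{theorem}\label{t:finite}
Suppose that the names in $\phi$ lie in the window $(A,B)$. The following are equivalent.
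\begin{itemize}
\item[(a)] $\phi$ is satisfiable over $V$.
\item[(b)] $\phi$ is satisfiable in a finite space with $\cH\supseteq A$ and $\cO\supseteq B$, with equality for each closed list.
\item[(c)] $\phi$ is satisfiable in a space over $V$ in which every infinite list is exhaustive.
\end{itemize}
The same holds for the dynamic languages of Section~\ref{s:dynamic}.
\end{theorem}

Thus infinite exhaustive lists need no separate treatment. Moreover, a formula is valid over two open lists exactly when it is valid in HP's sense for \emph{every} choice of finite lists containing its names.

\begin{example}\label{x:two}
Suppose that $\ob\land\Pr^0(h)=1/2\land\We(\ob,h)=3/4$ holds. If $h$ has exactly one rival, then $\Pr(h)=3/4$. With two rivals, $\Pr(h)$ can be anything in $[3/4,1]$: give all the remaining prior to one rival, and divide the remaining weight between the two. So unnamed hypotheses cannot always be merged into one, contrary to Lemma~A.4 of HP. We do not use that lemma.
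\end{example}

\section{Axiomatizing Evidence over Open Lists}\label{s:axioms}

The system $\AX(V)$ has three parts. The first is taken from HP and is not specific to evidence. It consists of first-order logic with equality, including modus ponens and generalization, and the following axioms.
\begin{description}
\item[RCF.] All substitution instances of formulas valid in the ordered field of reals.
\item[H2, O2.] $\neg(h\land h')$ and $\neg(\ob\land\ob')$, for distinct names.
\item[Pr1--3.] $\Pr^0(\mathit{true})=1$; \ $\Pr^0(\rho)\ge0$; \ $\Pr^0(\rho\land\rho')+\Pr^0(\rho\land\neg\rho')=\Pr^0(\rho)$.
\item[Pr4.] $\Pr^0(\rho)=\Pr^0(\rho')$, if $\rho\riff\rho'$ follows propositionally from \ax{H2}, together with \ax{H1} below when $\Phih$ is closed.\footnote{HP state \ax{Pr4} for tautologies, but their proof of Lemma~A.3 uses it in this form.}
\item[Po1--4.] The same four axioms for $\Pr$.
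\end{description}

The second part holds for every vocabulary. For a finite nonempty $A\subseteq\Phih$, we also write $A$ for the disjunction of its members, and we put
\begin{gather*}
d_A(\ob)=1-\sum_{h\in A}\We(\ob,h),\qquad
s_A(\ob)=\sum_{h\in A}\Pr^0(h)\We(\ob,h),\\
u_A(\ob)=s_A(\ob)+\Pr^0(\neg A)\,d_A(\ob).
\end{gather*}
The denominator of the update, computed from weights, can no longer be written as a term. It lies between $s_A(\ob)$ and $u_A(\ob)$, and the axioms make use of these bounds.
\begin{description}
\item[W.] $\We(\ob,h)\ge0\ \land\ d_A(\ob)\ge0$.
\item[U1.] $\Pr^0(\rho)=0\rimp\Pr(\rho)=0$.
\item[U2.] $(\ob\land\We(\ob,h)=0)\rimp\Pr(h)=0$.
\item[U3.] $\ob\rimp\Pr(h)\Pr^0(h')\We(\ob,h')=\Pr(h')\Pr^0(h)\We(\ob,h)$.
\item[U4.] $\ob\rimp\bigl(u_A(\ob)>0\ \land\ \Pr(A)\,u_A(\ob)\ge s_A(\ob)\bigr)$.
\end{description}
For instance, the lower bound $3/4$ in Example~\ref{x:two} follows from \ax{U4} with $A=\{h\}$.

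The third part records which lists are closed, and is empty if both are open. If $\Phih$ is closed, we add HP's axioms
\begin{description}
\item[H1.] $\bigvee_{h\in\Phih}h$.
\item[E2.] $d_{\Phih}(\ob)=0$.
\end{description}
If $\Phio=\{\ob_1,\dots,\ob_n\}$ is closed, we add
\begin{description}
\item[O1.] $\ob_1\lor\dots\lor\ob_n$,
\end{description}
and a normalization axiom. To state it, put $A=\Phih$ and let $\nu$ be the formula
\[ \bigwedge_i x_i>0\ \land\ \bigwedge_{h\in A}\ \sum_i x_i\We(\ob_i,h)=1. \]
If $\Phih$ is closed too, the axiom is HP's
\begin{description}
\item[E4.] $\exists x_1\dots\exists x_n\,\nu$.
\end{description}

If $\Phih$ is open and $\Phio$ is closed, the weights can reveal the number of hypotheses. With a single observation, for example, every weight is $1/|\cH|$. We therefore need to say that a real number is a natural number. This cannot be expressed, but it is enough to use the approximations
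\[ \Int_b(M):\qquad M=0\lor\dots\lor M=b-1\lor M\ge b \qquad(b\ge1). \]
In the next axiom $M$ counts the unnamed hypotheses, and $e_i$ is an average of the weights that $\ob_i$ gives them. Write $z_i$ for $s_A(\ob_i)+\Pr^0(\neg A)e_i$, and let $\chi$ be the conjunction of $\nu$ and the formulas
\begin{gather*}
\sum_i x_id_A(\ob_i)=M,\qquad \bigwedge_i 0\le e_i\le d_A(\ob_i),\\
M=0\rimp(A\land\Pr^0(A)=1),\qquad M>0\rimp\sum_i x_ie_i=1,\\
\bigwedge_i\bigl(\ob_i\rimp(z_i>0\land\Pr(A)z_i=s_A(\ob_i))\bigr).
\end{gather*}
In this case we replace \ax{E4} by the scheme
\begin{description}
\item[E4$_b$.] $\exists x_1\dots\exists x_n\exists e_1\dots\exists e_n\exists M\,(\Int_b(M)\land\chi)$, for $b\ge1$.
\end{description}

\begin{theorem}\label{t:static}
For every vocabulary $V$, the system $\AX(V)$ is sound and complete for $\cL(V)$ with respect to evidential worlds over $V$. If $\Phio$ is open, every valid quantifier-free formula has a proof consisting of quantifier-free formulas.
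\end{theorem}

Quantifiers thus enter the evidence axioms only when the list of observations is closed.

\section{The Decision Problem}\label{s:decision}

A formula is \emph{linear} if it has no variables and all its inequalities are linear in the basic terms. HP place satisfiability for linear formulas in PSPACE. They leave its exact complexity open, noting that it might be in NP. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals. Several probability logics that can express multiplication are complete for this class (Ibeling, Icard, Mierzewski \& Moss\'e, 2023). In our case, normalization alone supplies the multiplication.

\begin{theorem}\label{t:complexity}
The following problems are $\exists\R$-complete.
\begin{itemize}
\item[(a)] Given closed lists $\Phih$ and $\Phio$ and a linear formula, decide whether it is satisfiable. Hardness holds even if the only basic terms are weights.
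\item[(b)] Given a linear formula, decide whether it is satisfiable when both lists are open.
\end{itemize}
Both problems remain in $\exists\R$ for arbitrary quantifier-free formulas.
\end{theorem}

Hence HP's linear fragment is in NP if and only if $\mathrm{NP}=\exists\R$.

\section{Open Lists in Dynamic Systems}\label{s:dynamic}

Let $\Lambda$ be a nonempty decidable set of positive integers. The language $\cL_\Lambda(V)$ has the basic terms $\Pr(\rho)$ and $\We(\sigma,h)$, where $\sigma$ is a sequence over $\Phio$ whose length $|\sigma|$ is in $\Lambda$. Formulas are built as before, with unrestricted use of the next-time operator $\nx$. HP's dynamic language is the case in which all lengths are allowed.

A \emph{run} over $V$ consists of an evidence space over $V$, a true hypothesis, a prior, and an infinite sequence of observations all of whose finite prefixes are possible. At time $t$, $\Pr$ is the posterior after the first $t$ observations. The name $\ob$ is true if $t\ge1$ and the $t$th observation is $\ob$, and $\nx\phi$ is true if $\phi$ is true at time $t+1$. Validity means truth at all times in all runs.

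Call $(V,\Lambda)$ \emph{tame} if one of the following holds:
\begin{itemize}
\item[(i)] $\Phih$ is closed;
\item[(ii)] both lists are open and $|\Lambda|\le2$;
\item[(iii)] $\Phih$ is open, $\Phio$ is closed, and $\Lambda=\{1\}$.
\end{itemize}
For a tame pair, the system $\AX_\Lambda(V)$ starts with first-order logic, subject to the usual restriction for time-dependent terms: a term containing $\Pr$ may not be substituted into, or replaced within, the scope of $\nx$. It has \ax{RCF}, \ax{H2}, \ax{O2} and \ax{Po1--4}. It has \ax{H1} if $\Phih$ is closed, and $\nx\ax{O1}$ if $\Phio$ is closed (nothing is observed at time $0$). It also has HP's temporal principles:
\begin{description}
\item[T1--3.] $(\nx\phi\land\nx(\phi\rimp\psi))\rimp\nx\psi$; \ $\nx\neg\phi\riff\neg\nx\phi$; \ from $\phi$ infer $\nx\phi$.
\item[T4--6.] $\nx\rho\riff\rho$; \ $\nx(p\ge c)\riff p\ge c$ if $p$ contains no $\Pr$; \ $\nx\forall x\phi\riff\forall x\nx\phi$.
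\end{description}

A single further scheme accounts for evidence. Like \ax{E4}, it asserts that suitable likelihoods exist. It represents the hypotheses outside a window by a few catch-alls, which carry all their probability, and a few crowds, which carry none.

Fix a window $(A,B)$, a horizon $T\ge\min\Lambda$, and $b\ge1$. The set $C$ of crowds and their coefficients $\kappa_{c,l}$ depend on the case.
\begin{itemize}
\item[(i)] $C$ is empty.
\item[(ii)] Fix $1\le j<k$ with $\Lambda\subseteq\{j,k\}$. Then $C$ has $3D$ elements, with $D$ as in Theorem~\ref{t:crowds} for $n=|B|$. We put $\kappa_{c,j}=1$, and $\kappa_{c,k}$ is a variable $\theta_c$.
\item[(iii)] $C=\{c\}$, and $\kappa_{c,1}$ is a variable $M$.
\end{itemize}
Given a set $G$ of new indices for catch-alls, let $J=A\cup G$. Take variables $v_{\ob,g}$ for $\ob\in B$ and $g\in J\cup C$, variables $p_{t,g}$ for $0\le t\le T$ and $g\in J$, and variables $z_1,\dots,z_T$. Let $v_g^\sigma$ be the product of the $v_{\ob,g}$ along $\sigma$, and put
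\[ N_\sigma=\sum_{g\in J}v_g^\sigma+\sum_{c\in C}\kappa_{c,|\sigma|}\,v_c^\sigma. \]
Let $\delta_G$ be the conjunction of the following conditions, for all $h\in A$, $g\in J$ and $\ob\in B$.
\begin{enumerate}
\item All the variables are nonnegative. For $0\le t\le T$, we have $\sum_{g'\in J}p_{t,g'}=1$ and $\nx^t(\Pr(h)=p_{t,h})$.
\item $(\ob\land v_{\ob,g}=0)\rimp p_{0,g}=0$, and for $1\le t\le T$,
\[ p_{t-1,g}=0\rimp p_{t,g}=0,\qquad (\nx^t\ob)\rimp p_{t,g}=z_t\,p_{t-1,g}\,v_{\ob,g}. \]
\item For each $\sigma$ over $B$ with $|\sigma|\in\Lambda$ and $|\sigma|\le T$,
\[ \We(\sigma,h)N_\sigma=v_h^\sigma,\qquad N_\sigma=0\rimp\We(\sigma,h)=0, \]
and $N_\sigma>0$ if $\sigma$ has the form $\ob^{[l]}$.
\item If $\Phio$ is closed, $\sum_{\ob'\in B}v_{\ob',g'}=1$ for each $g'\in J\cup C$.
\item In case (ii), $0<\theta_c\le1$ for each $c\in C$. In case (iii), $\Int_b(M)$, and also $M=0\rimp A$ if $G$ is empty.
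\end{enumerate}
With $\mathbf y$ listing the variables of $\delta_G$, the scheme is
\begin{description}
\item[Dyn.] $\bigvee_G\exists\mathbf y\,\delta_G$.
\end{description}
In case (i) the only disjunct is $G=\emptyset$. Otherwise there is one for each size $|G|=0,\dots,T+1$.

\begin{theorem}\label{t:dynamic}
If $(V,\Lambda)$ is tame, then $\AX_\Lambda(V)$ is sound and complete for $\cL_\Lambda(V)$ with respect to runs over $V$, and validity is decidable.
\end{theorem}

For all but small vocabularies, no other case can be axiomatized.

\begin{theorem}\label{t:negative}
Suppose that $|\Phih|\ge10$, $|\Phio|\ge9$, and $(V,\Lambda)$ is not tame. Then validity for $\cL_\Lambda(V)$ is $\Pi^0_1$-complete, so there is no sound and complete recursive axiomatization. Hardness holds for quantifier-free formulas without $\Pr$ and $\nx$.
\end{theorem}

For HP's unrestricted dynamic language, we can classify all vocabularies, however small.

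\begin{theorem}\label{t:full}
Let $\Lambda$ be the set of all positive integers. Then $\cL_\Lambda(V)$ has a sound and complete recursive axiomatization if and only if $\Phih$ is closed or $\Phio$ is a closed list with one element. Otherwise validity is $\Pi^0_1$-complete.
\end{theorem}

The lower bound here uses the power sums of a single family of numbers. Debus and Schabert (2026) study undecidability for such power sums in the setting of symmetric functions.

\section{Conclusion}

Reasoning about a single observation can be axiomatized whether or not the hypotheses and observations have all been listed. So can reasoning about repeated updating. What an open list of hypotheses limits is the comparison of weights across sample sizes, because such comparisons can count the hypotheses that have no names. We have not classified every restricted set of lengths for vocabularies smaller than those of Theorem~\ref{t:negative}. Our method ties those cases to Diophantine problems in few unknowns.

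\appendix
\section{Proofs}

We use Carath\'eodory's theorem in the following form: a finite nonnegative combination of vectors in $\R^D$ is a positive combination of at most $D$ of them. We also use the fact that a possible finite sequence of observations extends to a run. To extend it, choose $g$ with positive posterior and repeat forever an observation $\ob$ with $\mu_g(\ob)>0$.

\begin{restate}{Proposition~\ref{p:extend}}
A finite family of probability measures $f(\ob,\cdot)$, $\ob\in B$, extends to a weight function on any countably infinite $\cO\supseteq B$, and on any finite $\cO\supsetneq B$ if $\cH$ is finite.
\end{restate}
\begin{proof}
Put $\mu_h(\ob)=f(\ob,h)/(2|B|)$ for $\ob\in B$. Each $h$ has mass at least $1/2$ left. If $\cH$ is finite, spread this mass over $\cO\setminus B$ with full support. If $\cH$ is infinite, take a bijection from $\cH$ to $\cO\setminus B$ and put the remaining mass of $h$ on its image. In both cases every observation has positive and finite total likelihood, and the weights on $B$ are given by $f$.
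\end{proof}

\begin{restate}{Theorem~\ref{t:crowds}}
For $1\le j<k$, the finite sums $\sum_i(u_i^{(j)},u_i^{(k)})$ with $u_i\ge0$ are exactly the sums $\sum_{c=1}^{3D}(v_c^{(j)},\theta_cv_c^{(k)})$ with $v_c\ge0$ and $0<\theta_c\le1$.
\end{restate}
\begin{proof}
Consider first one summand $(v^{(j)},\theta v^{(k)})$. Choose $N$ with $N^{1-k/j}\le\theta$. On the simplex of probability vectors $(\lambda_1,\dots,\lambda_N)$, the function $\sum_i\lambda_i^{k/j}$ equals $1$ at a vertex and $N^{1-k/j}$ at the center. So it equals $\theta$ at some $\lambda$. The vectors $u_i=\lambda_i^{1/j}v$ then produce this summand.

Conversely, let $y_i=(u_i^{(j)},u_i^{(k)})\in\R^D$ and $\sum_iy_i=(a,a')$. We choose three disjoint sets of indices, each of size at most $D$. Let $I_0$ index a basis of the span of the $y_i$. Two applications of Carath\'eodory's theorem give $I_1$, then $I_2$, and positive coefficients with
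\[ \sum_{i\notin I_0}y_i=\sum_{i\in I_1}c_iy_i,\qquad
 \sum_{i\notin I_0\cup I_1}u_i^{(j)}=\sum_{i\in I_2}b_iu_i^{(j)}. \]
Put $b_i=1$ on $I_0\cup I_1$. Write $\sum_{i\in I_2}y_i=\sum_{i\in I_0}\beta_iy_i$, and put $c_i=\varepsilon$ on $I_2$ and $c_i=1-\varepsilon\beta_i$ on $I_0$. With $I=I_0\cup I_1\cup I_2$ we have, for every $\varepsilon$,
\begin{equation}\label{e:two}
 \sum_{i\in I}b_iu_i^{(j)}=a,\qquad \sum_{i\in I}c_iu_i^{(j)}=a,\qquad \sum_{i\in I}c_iu_i^{(k)}=a'.
\end{equation}
Let $\gamma=j/k$. Choose $\varepsilon>0$ so small that all $c_i$ are positive and $\varepsilon^\gamma\le(1-\gamma)b_i$ on $I_2$. Put $s_i=(1-\gamma)b_i+\gamma c_i$. Then $s_i\ge c_i^\gamma$ for all $i\in I$. On $I_2$ this follows from the choice of $\varepsilon$, and on $I_0\cup I_1$ it is the weighted inequality of arithmetic and geometric means.

Now set $v_i=s_i^{1/j}u_i$ and $\theta_i=c_i/s_i^{1/\gamma}\in(0,1]$. Then $v_i^{(j)}=s_iu_i^{(j)}$ and $\theta_iv_i^{(k)}=c_iu_i^{(k)}$. By (\ref{e:two}), these sum to $a$ and $a'$. Adding zero vectors brings the number of summands to $3D$.
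\end{proof}

The proof of Theorem~\ref{t:finite} needs two lemmas. The first uses two standard facts (Bochnak, Coste \& Roy, 1998, Sections~2.9 and~9.6). A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds. A smooth semialgebraic function on such a manifold has finitely many critical values.

\begin{lemma}\label{l:sum}
If $Y\subseteq\R^D$ is semialgebraic and $\sum_{i\ge1}y_i$ is a convergent series of points of $Y$, then its sum is a finite sum of points of $Y$.
\end{lemma}
\begin{proof}
The spans of the tails of the sequence decrease, so they are eventually constant. After setting aside finitely many terms, we may assume that every tail spans the same space $L$. The case $L=\{0\}$ is trivial. Partition $Y\cap L$ into finitely many smooth semialgebraic manifolds. Let $Y_i$ be the one containing $y_i$, and let $T_i\subseteq L$ be its tangent space at $y_i$.

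We claim that the $T_i$ span $L$. Let $\lambda$ be a linear functional on $L$ that vanishes on all of them. Each $\lambda(y_i)$ is then a critical value of $\lambda$ on one of the manifolds, so the sequence $\lambda(y_i)$ takes finitely many values. It tends to $0$, so it is eventually $0$. Since every tail spans $L$, we get $\lambda=0$, which proves the claim.

Choose $K$ with $T_1+\dots+T_K=L$. The addition map $Y_1\times\dots\times Y_K\to L$ is a submersion at $(y_1,\dots,y_K)$. Its image therefore contains a neighborhood of $y_1+\dots+y_K$ in $L$. For large $N\ge K$, there are thus $y_i'\in Y_i$ with
\[ y_1'+\dots+y_K'=y_1+\dots+y_K+\sum_{i>N}y_i. \]
Adding $y_{K+1},\dots,y_N$ gives the required finite sum.
\end{proof}

A \emph{table} for the window $(A,B)$ consists of finite sets $H_0\supseteq A$ and $B_0\supseteq B$, with $H_0=A$ if $\Phih$ is closed, and a probability measure $f(\ob,\cdot)$ on $H_0$ for each $\ob\in B_0$. We call these measures its \emph{rows}.

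\begin{lemma}\label{l:table}
Let $\Phio$ be open. After renaming elements outside $A\cup B$, every table is part of the weight function of an evidence space. The space can be chosen as in either (b) or (c) of Theorem~\ref{t:finite}.
\end{lemma}
\begin{proof}
For (b), take $\cH=H_0$ and let $\cO$ be $B_0$ with one more element. For (c), if $\Phih$ is infinite, identify $H_0\setminus A$ with a subset of $\Phih\setminus A$. In either case take $\cH=H_0\cup\Phih$. If $\Phio$ is infinite, identify $B_0\setminus B$ with a subset of $\Phio\setminus B$ and take $\cO=\Phio$. Otherwise take a countably infinite $\cO\supseteq B_0\cup\Phio$. Extend the rows by zeros and apply Proposition~\ref{p:extend}.
\end{proof}

Whenever we use this lemma, the added hypotheses get prior $0$. They then affect no weight or posterior involving only observations in $B_0$.

If the names in $\rho$ lie in $A$, then
\begin{equation}\label{e:decompose}
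 \Pr(\rho)=\sum_{h\in A,\ h\models\rho}\Pr(h)+\epsilon_\rho\Bigl(1-\sum_{h\in A}\Pr(h)\Bigr).
\end{equation}
Here $h\models\rho$ means that $\rho$ holds when $h$ is the only true name. The number $\epsilon_\rho$ is $1$ if $\rho$ holds when no name is true, and $0$ otherwise. Equation (\ref{e:decompose}) is valid. It is also provable from \ax{Po1--4}, since by \ax{H2} the members of $A$ together with $\neg A$ form a partition. The same holds for $\Pr^0$.

\begin{restate}{Theorem~\ref{t:finite}}
For a static or dynamic formula $\phi$, conditions (a), (b) and (c) are equivalent.
\end{restate}
\begin{proof}
If $\Phio$ is closed, every space over $V$ is finite and the three conditions say the same thing. So let $\Phio$ be open. Clearly (c) implies (a). We start from a model as in (a) or (b), and produce models as in both (b) and (c).

The formula inspects finitely many times. Let $\tau$ be the sequence of observations made up to the last of these; in the static case $\tau$ is the one observation made. Let $B_0$ consist of $B$ and the entries of $\tau$, and let $H_1$ consist of $A$ and the true hypothesis. Choose $L$ larger than $|\tau|$ and than the length of every sequence in $\phi$. To each $g\notin H_1$ associate the point
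\[ x_g=\bigl(\mu(g),(w_\cE(\ob,g))_{\ob\in B_0}\bigr)\in[0,1]^{1+|B_0|}. \]
Let $F(x)$ list all monomials in $x$ of degrees $1,\dots,L$. The series $\sum_gF(x_g)$ converges, because each monomial is bounded by a summable coordinate. The image of the cube under $F$ is semialgebraic. By Lemma~\ref{l:sum}, we can replace the $x_g$ by finitely many points of the cube without changing this sum. (If there are already finitely many, we keep them.)

Regard these points as hypotheses, and add them to $H_1$ to form $H_0$. The monomials of degree $1$ show that the prior and each row still sum to $1$, so we have a table. The other monomials show that all denominators of the weights in $\phi$, and of the posteriors along $\tau$, are unchanged when computed from the rows. Hence $\tau$ is still possible, and the relevant weights and probabilities of members of $A$ are unchanged. By (\ref{e:decompose}), so is the truth value of $\phi$. Now apply Lemma~\ref{l:table} and, in the dynamic case, extend $\tau$ to a run.
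\end{proof}

Following HP and Fagin et al.\ (1990), we reduce completeness to \ax{RCF}. Fix finitely many basic terms, and finitely many variable-free formulas called \emph{atoms}. A formula is \emph{flat} if it is built by Boolean connectives and quantifiers from the atoms and from inequalities in the fixed terms and real variables. An \emph{assignment} gives arbitrary truth values to the atoms and arbitrary real values to the terms and variables. We write $\N=\{0,1,\dots\}$.

\begin{lemma}\label{l:flat}
Let $\psi$ be flat.
\begin{itemize}
\item[(a)] If $\psi$ holds under all assignments, it is provable. If $\psi$ is quantifier-free, the proof can be taken to be so too.
\item[(b)] If $\psi$ holds under all assignments with $M\in\N$, then $\Int_b(M)\rimp\psi$ is provable for all large $b$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), fix truth values for the atoms and replace each atom by $0\ge0$ or $0\ge1$ accordingly. The result is an instance of \ax{RCF}. Then $\psi$ follows by cases.

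For (b), consider the set of values that $M$ takes in assignments falsifying $\psi$. By quantifier elimination over the reals, it is a finite union of points and intervals. It is disjoint from $\N$, so it is bounded above. For $b$ beyond this bound, $\Int_b(M)\rimp\psi$ holds under all assignments, and (a) applies.
\end{proof}

\begin{restate}{Theorem~\ref{t:static}}
$\AX(V)$ is sound and complete for $\cL(V)$. If $\Phio$ is open, valid quantifier-free formulas have quantifier-free proofs.
\end{restate}
\begin{proof}
\emph{Soundness.} Only \ax{U4} and the normalization axioms need comment. If $\ob$ is observed, let $Z=\sum_g\mu(g)w_\cE(\ob,g)>0$. Then $\Pr(A)Z=s_A(\ob)$. Each hypothesis outside $A$ has weight at most $d_A(\ob)$, so $Z\le u_A(\ob)$. This gives \ax{U4}.

For \ax{E4} and \ax{E4}$_b$, take $x_i=\sum_g\mu_g(\ob_i)$, so that $\sum_ix_iw_\cE(\ob_i,g)=1$ for every $g$. Take $M=|\cH\setminus A|$. If $M=0$, take $e_i=0$. Otherwise choose a probability measure $\eta$ on $\cH\setminus A$ with $\mu(g)=\mu(\cH\setminus A)\eta(g)$, and take $e_i=\sum_g\eta(g)w_\cE(\ob_i,g)$. Then $z_i=Z$ for the observed $\ob_i$, and every conjunct holds.

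\emph{Completeness.} Let $\phi$ be valid, with names in the window $(A,B)$. We may assume that the variables of the axioms do not occur in $\phi$. Take the names in the window as atoms, and $\Pr^0(h)$, $\Pr(h)$ and $\We(\ob,h)$ for $h\in A$ and $\ob\in B$ as the fixed terms. By (\ref{e:decompose}), every formula $\psi$ in the window is provably equivalent to a flat formula $\psi^\circ$. Let $\Gamma$ be the conjunction of the flat forms of these provable formulas:
\begin{itemize}
\item \ax{H2}, \ax{O2}, \ax{W} and \ax{U2--4}, for the set $A$ and the names in the window;
\item \ax{Pr2}, \ax{Po2} and \ax{U1}, for $\rho\in A$ and for $\rho=\neg A$;
\item \ax{H1}, \ax{E2} and $\Pr^0(A)=\Pr(A)=1$, if $\Phih$ is closed;
\item \ax{O1} if $\Phio$ is closed, and \ax{E4} if both lists are closed.
\end{itemize}
We show that every assignment satisfying $\Gamma$ is realized by a world. When $\Phih$ is open and $\Phio$ is closed, we show this for assignments that also satisfy $\chi^\circ$ and have $M\in\N$. Lemma~\ref{l:flat} then gives a proof of $\Gamma\rimp\phi^\circ$, or in that last case of $(\Gamma\land\Int_b(M)\land\chi^\circ)\rimp\phi^\circ$ for some $b$. Using \ax{E4}$_b$ in the last case, we obtain $\phi$. If $\Phio$ is open and $\phi$ is quantifier-free, no step uses a quantifier.

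Fix such an assignment. Write $a_h$, $q_h$ and $f(\ob,h)$ for the values of $\Pr^0(h)$, $\Pr(h)$ and $\We(\ob,h)$. Put $a_*=1-\sum_{h\in A}a_h$ and $q=\sum_{h\in A}q_h$. If some $\ob\in B$ is true, write $s$, $d$ and $u$ for the values of $s_A(\ob)$, $d_A(\ob)$ and $u_A(\ob)$. Call $Z$ \emph{suitable} if $Z>0$ and $qZ=s$. We claim that there is a suitable $Z$ in $[s,u]$, and that every suitable $Z$ satisfies
\begin{equation}\label{e:suitable}
 q_hZ=a_hf(\ob,h)\qquad(h\in A).
\end{equation}
If $s=0$, then every $a_hf(\ob,h)$ is $0$, so every $q_h$ is $0$ by \ax{U1} and \ax{U2}. Thus (\ref{e:suitable}) holds, and $Z=u$ is suitable by \ax{U4}. If $s>0$, then \ax{U4} gives $q>0$ and $s\le s/q\le u$. Summing \ax{U3} over $h'\in A$ gives $q_hs=qa_hf(\ob,h)$, which is (\ref{e:suitable}) for $Z=s/q$. This proves the claim.

\emph{Case 1: $\Phio$ is open.} If $\Phih$ is closed, take $H_0=A$ with prior $(a_h)$. If some $\ob\in B$ is true, the denominator of the update is $s=u$, which is suitable.

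If $\Phih$ is open, take $H_0=A\cup\{g,g'\}$, with priors $a_g=a_*$ and $a_{g'}=0$, and put $q_g=1-q$ and $q_{g'}=0$. In each row, divide the remaining weight between $g$ and $g'$. If some $\ob\in B$ is true, give $g$ a share $e\in[0,d]$ in that row such that the denominator $s+a_*e$ is suitable. This is possible because $u=s+a_*d$.

In both subcases, if no member of $B$ is true, let the actual observation be a new one. Give it weights proportional to $q_h/a_h$ on those $h\in H_0$ with $a_h>0$, and weight $0$ elsewhere. By \ax{U1}, this is well defined and the posterior is $(q_h)$. If no member of $A$ is true, then $\Phih$ is open, and we let $g$ be the true hypothesis. Lemma~\ref{l:table} now supplies the world.

\emph{Case 2: both lists are closed.} Take witnesses $x_i$ for \ax{E4} and put $\mu_h(\ob_i)=x_if(\ob_i,h)$. These are probability measures with weight function $f$. The denominator of the update is again $s=u$.

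\emph{Case 3: $\Phih$ is open and $\Phio$ is closed.} Let $d_i$ be the value of $d_A(\ob_i)$. If $M=0$, then $\chi$ implies that all $d_i$ are $0$, that $a_*=0$, and that a member of $A$ is true. We proceed as in Case~2.

If $M\ge1$, add a hypothesis $g$ with prior $a_*$ and weights $e_i$. If $M\ge2$, add also $M-1$ hypotheses with prior $0$ and weights $(d_i-e_i)/(M-1)$. If $M=1$, then $\sum_ix_i(d_i-e_i)=0$, so $d_i=e_i$ for all $i$. In either event the extended rows $f$ sum to $1$, and $\sum_ix_if(\ob_i,h)=1$ for every hypothesis $h$. Define likelihoods as in Case~2, and let $g$ be true if no member of $A$ is. The denominator of the update by the true $\ob_i$ is $z_i$, which is suitable by $\chi$.
\end{proof}

\begin{restate}{Theorem~\ref{t:complexity}}
Satisfiability of linear formulas is $\exists\R$-complete (a) for given closed lists, even with weights alone, and (b) for two open lists. The upper bounds hold for all quantifier-free formulas.
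\end{restate}
\begin{proof}
By the preceding proof, in both cases $\phi$ is satisfiable exactly when some assignment satisfies $\Gamma\land\phi^\circ$. In (b) we use the smallest window available. Coding atoms by variables with values in $\{0,1\}$ gives an existential sentence over the reals of polynomial size. This proves the upper bounds.

For hardness we use the following $\exists\R$-complete problem (Abrahamsen, Adamaszek \& Miltzow, 2018). Given equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$, decide whether they have a solution in $[1/2,2]^n$. It suffices to construct a linear formula $\psi$ and linear terms $X_i,Y_i$ with two properties: $\psi$ implies $X_iY_i=1$, and $(X_1,\dots,X_n)$ takes every value in $[1/2,2]^n$ in models of $\psi$. We then conjoin $\psi$ with $1/2\le X_i\le2$ and the given equations, writing $x_ix_j=1$ as $X_j=Y_i$.

(a) For each $i$, take a block of two observations $o_i,o_i'$ and three hypotheses $g_i,g_i',g_i''$. Let $\psi$ say that weights between different blocks are $0$, that $9\We(o_i,g_i')=4$, and that $9\We(o_i',g_i)=2$. Put
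\[ X_i=9\We(o_i,g_i)-3,\qquad Y_i=3-9\We(o_i',g_i'). \]
In a model, let $\alpha,\beta>0$ be the total likelihoods of $o_i,o_i'$. Each $h$ in the block satisfies $\alpha\We(o_i,h)+\beta\We(o_i',h)=1$. Summing gives $\alpha+\beta=3$. The equations for $g_i$ and $g_i'$ then become $\alpha X_i=\beta$ and $\alpha=\beta Y_i$, so $X_iY_i=1$. Conversely, given $x\in[1/2,2]$, take the rows
\[ \tfrac19(3+x,\ 4,\ 2-x),\qquad \tfrac19(2,\ 3-1/x,\ 4+1/x). \]
Multiplying them by $\alpha=3/(1+x)$ and $\beta=3x/(1+x)$ gives likelihoods that sum to $1$ for each hypothesis, and $X_i=x$.

(b) Let $N=2n+2$, and let $\psi$ be
\[ \ob\ \land\ N\Pr^0(h_0)=1\ \land\ N\We(\ob,h_0)=1\ \land\ \bigwedge_{i=1}^n\Pr(h_i)=\Pr(h_0). \]
Put $X_i=N\Pr^0(h_i)$ and $Y_i=N\We(\ob,h_i)$. Given the first three conjuncts, (\ref{e:update}) shows that $\Pr(h_i)=\Pr(h_0)$ is equivalent to $X_iY_i=1$. For any $X_i\in[1/2,2]$ and $Y_i=1/X_i$, the priors and the weights of $h_0,\dots,h_n$ each sum to less than $1$. Give the remainders to one more hypothesis and apply Lemma~\ref{l:table}.
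\end{proof}

\begin{lemma}\label{l:core}
For all $V$ and $\Lambda$, validity for $\cL_\Lambda(V)$ is in $\Pi^0_1$.
\end{lemma}
\begin{proof}
By Theorem~\ref{t:finite}, a satisfiable formula has a model on a finite space. Enumerate the choices of $\cH$, $\cO$, the true hypothesis, the time of evaluation, and the observations up to the last time inspected. For each choice, the existence of a suitable prior, likelihoods and valuation is a first-order statement about the reals, and hence decidable. So satisfiability is recursively enumerable.
\end{proof}

\begin{restate}{Theorem~\ref{t:dynamic}}
If $(V,\Lambda)$ is tame, then $\AX_\Lambda(V)$ is sound and complete for $\cL_\Lambda(V)$, and validity is decidable.
\end{restate}
\begin{proof}
\emph{Soundness.} Only \ax{Dyn} needs an argument. By Theorem~\ref{t:finite}, applied to the negation of an instance, it is enough to consider finite spaces as in part (b) of that theorem. Fix a time in a run, and let $\pi$ be the current posterior. Let $P_t(g)$ be the likelihood under $g$ of the next $t$ observations, with $P_0(g)=1$. Put $Z_t=\sum_g\pi(g)P_t(g)>0$.

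Apply Carath\'eodory's theorem to $\sum_{g\notin A}\pi(g)(P_0(g),\dots,P_T(g))$. We get a set $G$ of at most $T+1$ hypotheses outside $A$, all in the support of $\pi$, and positive coefficients $\pi'(g)$ on $G$ with the same sum. Put $\pi'=\pi$ on $A$. For $g\in J=A\cup G$, take
\[ v_{\ob,g}=\mu_g(\ob),\qquad p_{t,g}=\pi'(g)P_t(g)/Z_t,\qquad z_t=Z_{t-1}/Z_t. \]
Conditions 1 and 2 hold. For the first clause of condition 2, note that $\pi$, and hence $\pi'$, vanishes on any hypothesis that gives the current observation likelihood $0$.

Let $R=\cH\setminus J$. In case (i), $G$ and $R$ are empty. In case (ii), obtain the $v_c$ and $\theta_c$ by applying Theorem~\ref{t:crowds} to the vectors $(\mu_g(\ob))_{\ob\in B}$ for $g\in R$. In case (iii), let $M=|R|$, and let $v_c$ be the average of these vectors, or any probability vector if $M=0$. In every case $N_\sigma=\sum_{g\in\cH}\mu_g(\sigma)$ for the sequences in condition 3. Conditions 3--5 follow.

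\emph{Completeness.} Let $\phi$ be valid, with names in the window $(A,B)$. Choose $T$ at least as large as $\min\Lambda$, the nesting depth of $\nx$ in $\phi$, and the lengths of the sequences in $\phi$. We may assume that the variables of \ax{Dyn} do not occur in $\phi$. Take as atoms the $h\in A$ and the $\nx^t\ob$ with $\ob\in B$ and $0\le t\le T$. Take the weights in condition 3 as the fixed terms.

Let $\Pi$ say that at most one $h\in A$ holds, and that for each $t$ at most one $\nx^t\ob$ holds. Let it also say that some $h$ holds if $\Phih$ is closed, and that for each $t\ge1$ some $\nx^t\ob$ holds if $\Phio$ is closed. Then $\Pi$ is provable.

Using \ax{T1--4} and \ax{T6}, move each $\nx$ in $\phi$ inward until it occurs only in subformulas $\nx^t\ob$ and $\nx^t(p\ge c)$. Replace each of the latter, including those with $t=0$, by $p^{(t)}\ge c$. Here $p^{(t)}$ is obtained from $p$ by applying (\ref{e:decompose}) and replacing $\Pr(h)$ by $p_{t,h}$. Call the resulting flat formula $\phi^\circ$. The formula
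\[ \Bigl(\bigwedge_{h\in A}\Pr(h)=p_{t,h}\Bigr)\rimp\bigl(p\ge c\riff p^{(t)}\ge c\bigr) \]
is provable without temporal reasoning. Apply \ax{T3} to it $t$ times, distribute $\nx^t$, and use \ax{T5}. By condition 1, this yields a proof of $\delta_G\rimp(\phi\riff\phi^\circ)$.

Let $\delta_G^\circ$ be $\delta_G$ without the conjuncts $\nx^t(\Pr(h)=p_{t,h})$ and $\Int_b(M)$. It is flat and does not depend on $b$. Consider an assignment satisfying $\Pi\land\delta_G^\circ$, with $M\in\N$ in case (iii). We construct a run and a time at which the atoms and weights have their assigned values, and such that each $h\in A$ has probability $p_{t,h}$ after $t$ more steps.

First extend $J$ to a finite set $H_0$, giving each new hypothesis $g$ a vector $(v_{\ob,g})_{\ob\in B}$. In case (i), add nothing. In case (ii), add the family that Theorem~\ref{t:crowds} provides for the crowds, and one zero vector. In case (iii), add $M$ copies of $v_c$. Then $\sum_{g\in H_0}v_g^\sigma=N_\sigma$ for the sequences in condition 3. Since $T\ge\min\Lambda$, that condition also shows that each vector $(v_{\ob,g})_{g\in H_0}$ is nonzero. Extend each $p_t=(p_{t,g})_g$ by zeros. If no member of $A$ is true, then $H_0\ne A$, by construction in case (ii) and by condition 5 in case (iii). We then choose the true hypothesis in $H_0\setminus A$.

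If $\Phio$ is closed, take $\mu_g(\ob)=v_{\ob,g}$. This is an evidence space by condition 4. If $\Phio$ is open, normalize the vectors $(v_{\ob,g})_g$ to get the rows of a table. For each $t\in\{1,\dots,T\}$ at which no $\nx^t\ob$ is true, add a new observation. Its row is proportional to $p_{t,g}/p_{t-1,g}$ on the support of $p_{t-1}$, and is zero elsewhere. By condition 2, this is well defined and updates $p_{t-1}$ to $p_t$. Then apply Lemma~\ref{l:table}. In both cases, condition 3 shows that the weights have their assigned values.

If $t\ge1$ and $\nx^t\ob$ is true, then conditions 1 and 2 give $z_t\sum_gp_{t-1,g}v_{\ob,g}=1$. So $\ob$ is possible under $p_{t-1}$ and updates it to $p_t$.

It remains to arrange the present time. If no $\ob\in B$ is true now, use time $0$ and the prior $p_0$. If $\ob$ is true now, use time $1$ and let $\ob$ be the first observation. Take the prior to be proportional to $p_{0,g}/v_{\ob,g}$ on the support of $p_0$, and zero elsewhere. This is well defined by condition 2, and $\ob$ updates it to $p_0$. Continue with the $T$ observations described above, and extend to a run.

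Since $\phi$ is valid, it holds at the chosen time, so the assignment satisfies $\phi^\circ$. Apply Lemma~\ref{l:flat} to $(\Pi\land\delta_G^\circ)\rimp\phi^\circ$, choosing in case (iii) one $b$ that works for the finitely many $G$. We find that $\delta_G\rimp\phi$ is provable for every $G$. Then \ax{Dyn} yields $\phi$.

The valid formulas are therefore recursively enumerable, and Lemma~\ref{l:core} shows that they are decidable.
\end{proof}

The last two proofs use Matiyasevich's theorem that every recursively enumerable set has a Diophantine definition with nine unknowns (Jones, 1982). By shifting the unknowns, the following problem is $\Sigma^0_1$-complete for each fixed $m\ge1$: given $P\in\mathbb Z[x_1,\dots,x_9]$, decide whether it has an integer zero with all coordinates at least $m$. We take $m=|\Phih|$ if $\Phio$ is closed, and $m=1$ otherwise.

Say that a formula $\psi$ \emph{counts} if there are quotients $n_1,\dots,n_9$ of polynomials in weight terms with two properties. In every model of $\psi$, their denominators are nonzero and their values are integers. Every tuple of integers at least $m$ occurs as their values in some model of $\psi$. In that case
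\[ \psi\ \land\ \bigwedge_i n_i\ge m\ \land\ P(n_1,\dots,n_9)=0 \]
is satisfiable exactly when $P$ has a zero of the required kind. Denominators can be cleared by multiplying by even powers of them. By Lemma~\ref{l:core}, validity is then $\Pi^0_1$-complete, and so it is not recursively enumerable.

We also use the following identity. If $\mu_h(\ob)>0$ and $r_g=\mu_g(\ob)/\mu_h(\ob)$, then
\begin{equation}\label{e:power}
 1/w_\cE(\ob^{[l]},h)=\sum_{g\in\cH}r_g^l\qquad(l\ge1).
\end{equation}

\begin{restate}{Theorem~\ref{t:negative}}
If $|\Phih|\ge10$, $|\Phio|\ge9$ and $(V,\Lambda)$ is not tame, then validity is $\Pi^0_1$-complete, even for quantifier-free formulas without $\Pr$ and $\nx$.
\end{restate}
\begin{proof}
Suppose first that both lists are open and that $\Lambda$ contains $j<k<l$. Fix a name $h$ and distinct names $\ob_1,\dots,\ob_9$. Let $\psi$ be
\[ \bigwedge_{i=1}^9\ \We(\ob_i^{[j]},h)=\We(\ob_i^{[k]},h)=\We(\ob_i^{[l]},h)>0. \]
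Write $k=\lambda j+(1-\lambda)l$ with $0<\lambda<1$. For $r\ge0$ we have $r^k\le\lambda r^j+(1-\lambda)r^l$, with equality only if $r\in\{0,1\}$. Sum this inequality over the ratios $r_g$ for $\ob_i$. By (\ref{e:power}) and $\psi$, the two sides agree, so every $r_g$ is $0$ or $1$. Hence $n_i=1/\We(\ob_i^{[j]},h)$ is a positive integer. Conversely, given positive integers $n_i$, let the row of $\ob_i$ be uniform on $n_i$ hypotheses including $h$, and apply Lemma~\ref{l:table}. So $\psi$ counts.

In the remaining case, $\Phih$ is open, $\Phio=\{\ob_1,\dots,\ob_n\}$ is closed, and $\Lambda$ contains some $k\ge2$. Fix distinct names $h,h_1,\dots,h_9$. Let $\sigma_{il}$ consist of $k-1$ copies of $\ob_i$ followed by $\ob_l$, and let $\psi$ be
\[ \bigwedge_{i\ne l}\We(\sigma_{il},h)=1\ \land\ \bigwedge_{i=1}^9\We(\ob_i^{[k]},h_i)>0. \]
The first part implies that $\mu_g(\ob_i)\mu_g(\ob_l)=0$ for all $g\ne h$ and $i\ne l$. So each $g\ne h$ is concentrated on one observation. For $i\le9$, let $n_i$ be the number of these $g$ concentrated on $\ob_i$. By the second part, $h_i$ is among them. With $q=\mu_h(\ob_i)$, the weights of $\ob_i^{[k]}$ for $h_i$ and $h$ are $1/(n_i+q^k)$ and $q^k/(n_i+q^k)$. Thus
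\[ n_i=\bigl(1-\We(\ob_i^{[k]},h)\bigr)\big/\We(\ob_i^{[k]},h_i). \]
Conversely, given $n_1,\dots,n_9\ge m$, let $\mu_h$ be uniform, and for each $i\le9$ take $n_i$ hypotheses concentrated on $\ob_i$, one of them $h_i$. There are enough hypotheses to carry the other names in $\Phih$. So $\psi$ counts.
\end{proof}

\begin{restate}{Theorem~\ref{t:full}}
With all lengths allowed, the dynamic logic is recursively axiomatizable if $\Phih$ is closed or $\Phio$ is a closed list with one element. Otherwise validity is $\Pi^0_1$-complete.
\end{restate}
\begin{proof}
If $\Phih$ is closed, apply Theorem~\ref{t:dynamic}. If $\Phio=\{\ob\}$ is closed, then $\We(\sigma,h)=\We(\ob,h)$ is valid for every $\sigma$. Adding these equations as axioms reduces the language to the tame case $\Lambda=\{1\}$.

Otherwise fix names $h$ and $\ob$, and let $Q(x)=x\prod_{i=1}^9(ix-1)^2$. For any integer polynomial $F$ without constant term, (\ref{e:power}) expresses $\sum_gF(r_g)$ as a rational function of weights. So we can let $\psi$ say that $\We(\ob,h)>0$ and $\sum_gQ(r_g)=0$. Since $Q\ge0$ on $[0,\infty)$, this forces every $r_g$ into $\{0,1,1/2,\dots,1/9\}$.

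Let $L_i$ be the rational interpolation polynomial that is $1$ at $1/i$ and $0$ at the other nine of these points. It has no constant term, so $n_i=\sum_gL_i(r_g)$ is a rational function of weights. Its value is the number of $g$ with $r_g=1/i$, which is finite by (\ref{e:power}).

Conversely, given $n_1,\dots,n_9\ge m$, take $n_i$ hypotheses that give $\ob$ likelihood $1/(2i)$, with $h$ among those for $i=1$. If $\Phio$ is closed, spread each remaining mass evenly over the other observations, of which there is at least one. If $\Phio$ is open, normalize these numbers to a row and apply Lemma~\ref{l:table}. So $\psi$ counts.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Abrahamsen, M., Adamaszek, A., \& Miltzow, T. (2018). The art gallery problem is $\exists\R$-complete. In \emph{Proc.\ 50th ACM Symposium on Theory of Computing}.
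\item Acevedo, J., Blekherman, G., Debus, S., \& Riener, C. (2023). The wonderful geometry of the Vandermonde map. arXiv:2303.09512.
\item Blekherman, G., Raymond, A., \& Wei, F. (2022). Undecidability of polynomial inequalities in weighted graph homomorphism densities. arXiv:2207.12378.
\item Bochnak, J., Coste, M., \& Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Dautovi\'c, \v S., Doder, D., \& Ognjanovi\'c, Z. (2021). Logics for reasoning about degrees of confirmation. \emph{Journal of Logic and Computation}, 31.
\item Debus, S., \& Schabert, R. (2026). Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690.
\item Doder, D., Markovi\'c, Z., Ognjanovi\'c, Z., Perovi\'c, A., \& Ra\v skovi\'c, M. (2010). A probabilistic temporal logic that can model reasoning about evidence. In \emph{Proc.\ FoIKS 2010}, LNCS 5956, 9--24.
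\item Fagin, R., Halpern, J. Y., \& Megiddo, N. (1990). A logic for reasoning about probabilities. \emph{Information and Computation}, 87, 78--128.
\item Halpern, J. Y., \& Pucella, R. (2006). A logic for reasoning about evidence. \emph{Journal of Artificial Intelligence Research}, 26, 1--34.
\item Hatami, H., \& Norin, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24, 547--565.
\item Ibeling, D., Icard, T., Mierzewski, K., \& Moss\'e, M. (2023). Probing the quantitative--qualitative divide in probabilistic reasoning. arXiv:2307.05659.
\item Jones, J. P. (1982). Universal Diophantine equation. \emph{Journal of Symbolic Logic}, 47, 549--571.
\item Ognjanovi\'c, Z., Markovi\'c, Z., Ra\v skovi\'c, M., Doder, D., \& Perovi\'c, A. (2012). A propositional probabilistic logic with discrete linear time for reasoning about evidence. \emph{Annals of Mathematics and Artificial Intelligence}, 65, 217--243.
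\item Shafer, G. (1982). Belief functions and parametric models. \emph{Journal of the Royal Statistical Society, Series B}, 44, 322--352.
\item Shimony, A. (1970). Scientific inference. In R. Colodny (Ed.), \emph{The Nature and Function of Scientific Theories}. University of Pittsburgh Press.
\item Wenmackers, S., \& Romeijn, J.-W. (2016). New theory about old evidence. \emph{Synthese}, 193, 1225--1250.
\end{list}

\end{document}
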